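# The Optimality of Additive Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding word vectors is a crude way to compute the vector of a phrase, yet far more expressive operators have found it hard to beat. In this article, we determine the least bias attainable by *any* composition operator, in the Zipfian co-occurrence model of Tian, Okazaki and Inui, for phrases of any fixed length. The answer is governed by dimension reduction. For a lexicon of size $n$ and a Gaussian projection to $d$ dimensions, the critical scale is $d^*=n(\ln\ln n)^2/\ln n$. Far below it, no measurable operator asymptotically improves on a weighted sum. Far above it, a nonlinear operator has vanishing bias, while the bias of addition is unchanged. In between, we give the exact limit and an operator attaining it, which intersects the contexts it can identify and adds the rest. Weighted addition is also optimal after truncated singular value decomposition of PMI vectors, whenever $d=o(n/\ln^2n)$. Word vectors are read with a fixed, arbitrarily small noise; among Lipschitz operators, addition is optimal without any noise.

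**Keywords:** Compositional Distributional Semantics · lower bounds · dimension reduction · Zipf's Law · mutual information

## 1 Introduction

An upper bound on the error of a method shows that the method is usable. To know that it is good, one needs a lower bound that holds for all its competitors. In this article, we prove such lower bounds in Compositional Distributional Semantics, where the task is to compute the vector of a phrase from the vectors of its words.

The simplest method is to add the word vectors, possibly with weights (Mitchell and Lapata 2010). Operators of much larger capacity have been proposed (Baroni and Zamparelli 2010; Socher et al. 2012), but addition has stayed competitive (Blacoe and Lapata 2012). Tian, Okazaki and Inui (2017) made this a question of learning theory. They measured an operator by its *bias*, the distance from its output to the vector that the phrase would receive from an unlimited corpus, and they studied the bias of averaging under Zipfian assumptions. Their conclusion points out that an upper bound cannot show addition to be a good choice, and calls for a comparison with other operators. They also ask which dimension reductions preserve additivity.

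We make the comparison with all operators at once. It turns out that, in this model, dimension reduction is the reason why addition is optimal. The original word vectors determine almost all of the phrase vector, through a rule that is not additive. A reduction that mixes many contexts into each coordinate hides this rule, and leaves nothing for any operator to use beyond a weighted sum.

In Section 2.1, we define the vectors and the errors. In Section 2.2, we describe the results informally and explain the critical dimension.

In Section 2.3, we state the assumptions and the two main theorems. Theorem 1 gives the least bias as a function of the dimension of a random projection. Theorem 2 shows that weighted addition is optimal after Singular Value Decomposition (SVD) of Point-wise Mutual Information (PMI) vectors, a construction recommended by Tian et al.

In Section 2.4, we bound the gain from nonlinear composition after an *arbitrary* linear reduction (Theorem 3), and deduce Theorem 2. In Sections 2.5 and 2.6, we calculate how much information an embedding carries, and prove Theorem 1. Supporting lemmas are proven in Appendix A.

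The theory has three applications:

1. In low dimension, the excess error of any composition model equals its squared distance from weighted addition. A well-trained model must therefore imitate addition (Section 3.1).
2. The best weights, and the error that no model can remove, can be calculated from collocation strengths (Section 3.2).
3. Nonlinear composition becomes useful if the dimension is large, or if the reduction keeps contexts apart (Section 3.3).

Section 4 discusses earlier work, and Section 5 concludes.

## 2 Theory

### 2.1 Notation and Vector Representation

**Notation 1.** Fix a phrase length $k\ge2$. The index $j=0$ refers to a randomly chosen phrase, and $j=1,\dots,k$ to its words. In a lexicon of size $n$, the $i$-th most frequent word has probability $p_{i,n}$, and it occurs in the context of target $j$ with probability $p^j_{i,n}$. We put
$$m:=\frac n{\ln n},\qquad L:=\ln\ln n,\qquad N:=mL,\qquad d^*:=NL .$$

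**Notation 2.** A bar deletes the index $0$. Thus $\bar x=(x_1,\dots,x_k)$, $\bar W$ is a matrix $W$ without its column $0$, and $\bar\Sigma$ is the lower right $k\times k$ block of a covariance matrix $\Sigma$. We write $|\cdot|$ or $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. Scalar functions act on vectors entry by entry. The positive constants $C,c$ do not depend on $n$ or $i$.

**Definition 1.** Fix $\lambda<1/2$. Let $F(y):=y^\lambda/\lambda$, or $F(y):=\ln y$ if $\lambda=0$, and put $f(y):=F(1+y)-F(1)$. Define
$$x_i:=\bigl(f(np^j_{i,n})\bigr)_{0\le j\le k},\qquad w_i:=x_i-\mathbb E[x_i].$$
Let $W$ be the $n\times(k+1)$ matrix with rows $w_i$. Its column $\mathbf w^j$ is the *natural vector* of target $j$.

Since $F(p+1/n)=n^{-\lambda}f(np)+F(1/n)$, these are the vectors of Tian et al., up to scale and deterministic shifts. The case $\lambda=0$ gives smoothed and centered PMI vectors.

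**Definition 2.** A *reduction* is a $d\times n$ matrix $\Gamma$. The embeddings are the columns $\mathbf v^j$ of $V:=\Gamma W$. Fix $\sigma>0$. A composition operator receives the word embeddings
$$Y=(\mathbf y^1,\dots,\mathbf y^k):=\bar V+\sigma\bar Z,$$
where $Z$ is a $d\times(k+1)$ standard Gaussian matrix, and $W,\Gamma,Z$ are independent. Its *error* is the mean squared bias per coordinate,
$$\frac1d\,\mathbb E\bigl\|\mathbf v^0-\operatorname{COMP}(Y)\bigr\|^2 .$$
We denote the least error by

- $\mathcal R^{\rm opt}_n$ over all measurable operators;
- $\mathcal R^{\rm lin}_n$ over all $\sum_j\Lambda_j\mathbf y^j$ with $d\times d$ matrices $\Lambda_j$;
- $\mathcal R^{\rm add}_n$ over all weighted sums $Ya=\sum_ja_j\mathbf y^j$ with $a\in\mathbb R^k$.

Operators may depend on all parameters of the model, and those in the first two classes may also depend on $\Gamma$.

**Definition 3.** For a positive semidefinite matrix $\Sigma$ of order $k+1$, put
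$$r(\Sigma):=\min_{a\in\mathbb R^k}\bigl\{(1,-a)^\top\Sigma\,(1,-a)+\sigma^2|a|^2\bigr\},$$
and let $a(\Sigma)$ be the minimizer. This is a Schur complement: $r(\Sigma)=\Sigma_{00}-b^\top(\sigma^2I+\bar\Sigma)^{-1}b$, where $b=(\Sigma_{j0})_{j\ge1}$.

### 2.2 Practical Meaning of the Critical Dimension

Following Tian et al., we split the tokens of word $j$ into those inside the phrase and those outside it. If the latter have proportion $\pi_j$ and context distribution $p^{j\setminus0}_{i,n}$, then
$$p^j_{i,n}=(1-\pi_j)\,p^0_{i,n}+\pi_j\,p^{j\setminus0}_{i,n}. \tag{1}$$

Under Zipfian statistics, the norm of a natural vector is carried by about $N$ *prominent* contexts. These are rare words that happen to occur near the target with probability of order $1/n$. By (1), a prominent context of the phrase is prominent for all its words. A context that one word acquires outside the phrase is very unlikely to be prominent for all the others. One can therefore recover the phrase by intersecting the words, through the function
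$$\psi(\bar x):=\min_{1\le j\le k}f\Bigl(\frac{f^{-1}(x_j)}{1-\pi_j}\Bigr). \tag{2}$$

To apply $\psi$ after a reduction, an operator has to find out which contexts are prominent. Naming one of them takes an amount of information of order $L$, so naming all of them takes order $NL=d^*$. Meanwhile, each coordinate of an embedding conveys a bounded amount. When $d\ll d^*$, almost no context can be identified. The embeddings then behave like jointly Gaussian vectors, for which the best prediction is linear.

The next section makes this picture exact.

### 2.3 Formalization and Assumptions on Natural Language Data

We assume the following.

**(A)** $p_{i,n}=1/(i\ln n)$. We write $q_i:=np_{i,n}=m/i$.

**(B1)** The vectors $(p^j_{i,n}/p_{i,n})_{0\le j\le k}$, for $1\le i\le n$, are independent copies $X^{(i)}$ of a nonnegative random vector $X=(X_0,\dots,X_k)$, and $\mathbb E[F(X_j)^2]<\infty$ for all $j$. Thus $x_i=f(q_iX^{(i)})$.

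**(B2)** $X$ has a power law tail of index 1. That is, there is a measure $\mu$ on $[0,\infty)^{k+1}\setminus\{0\}$, finite outside each neighborhood of $0$ and with $\mu(y_0>1)>0$, such that
$$\lim_{q\to0}q^{-1}\,\mathbb E[\varphi(qX)]=\int\varphi\,d\mu$$
for every bounded continuous $\varphi$ vanishing near $0$.

**(C)** For $1\le j\le k$, we have $X_j=(1-\pi_j)X_0+\pi_jA_j$, with constants $0<\pi_j<1$ and random variables $A_j\ge0$. Moreover, $A_1$ and $A_k$ are independent.

*Remark 1.* These are Zipf's Law, the Generalized Zipf's Law and the independence assumption of Tian et al. In order that exact limits exist, we take Zipf's Law as an equality, and require the joint law of the ratios to be fixed and to have a limiting tail. Their positive correlation assumption is not needed. We use none of their lemmas, and in particular we do not linearize $F$.

Let $\nu$ be the image of $\mu$ under $f$, and put $\Sigma_0:=\int xx^\top d\nu$. This is finite because $\lambda<1/2$.

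**Theorem 1.** *Assume (A)–(C). Let $\Gamma=G/\sqrt N$, where $G$ has independent standard Gaussian entries. For every sequence $d=d_n\ge1$, we have $\mathcal R_n^{\rm add}\to r(\Sigma_0)>0$. Furthermore:*

*(a) If $d/d^*\to0$, then $\mathcal R^{\rm opt}_n\to r(\Sigma_0)$.*

*(b) For every $\delta>0$ outside a countable set, the function*
$$\Psi_\delta(Q):=\int\!\!\int_0^1\min\Bigl\{\frac{2u}\delta,\ \bar x^\top Q\bar x\Bigr\}\,du\,d\nu(x)+\sigma^2\operatorname{tr}Q-\ln\det Q$$
*has a unique minimizer $Q_\delta$ among positive definite $k\times k$ matrices. If $d/d^*\to\delta$, then*
$$\mathcal R^{\rm opt}_n\to r(\Sigma_\delta),\qquad\text{where}\quad\Sigma_\delta:=\int xx^\top\Bigl(1-\frac\delta2\,\bar x^\top Q_\delta\bar x\Bigr)_+d\nu(x). \tag{3}$$

*(c) If $d/d^*\to\infty$, then $\mathcal R^{\rm opt}_n\to0$.*

**Theorem 2.** *Assume (A)–(C), $\lambda=0$ and $\mathbb E[X_0^{-2}]<\infty$. Let $T$ be an $n\times n$ training matrix, independent of $(W,Z)$, whose columns are independent copies of the word vector $\mathbf w^1$. Let the rows of $\Gamma$ be the top $d$ left singular vectors of $T$. If $1\le d=o(n/\ln^2n)$, then*
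$$\lim_{n\to\infty}\mathcal R^{\rm opt}_n=\lim_{n\to\infty}\mathcal R^{\rm add}_n=r\bigl(\operatorname{Cov}(\ln X)\bigr).$$

*Remark 2.* The additional moment condition holds for the Pareto and Inverse-Gamma distributions, both of which Tian et al. give as examples.

*Remark 3.* The noise expresses finite precision, and some restriction of this kind is necessary. If $X$ takes countably many values, then a single exact Gaussian projection of $\mathbf w^j$ almost surely determines all of $\mathbf w^j$. In Section 3.1, we remove the noise for Lipschitz operators.

The following lemma says that natural vectors are approximately sparse. For $m<i\le n$, define $u_i\in(0,1]$ by $q_i=e^{-Lu_i}$. Let $\rho:=du\otimes\nu$, with $u$ ranging over $(0,1]$. Put
$$\mathcal J:=\{i>m:\ q_i|X^{(i)}|>L^{-1/2}\},$$
and let $S$ be the matrix with rows $x_i1_{\{i\in\mathcal J\}}$.

**Lemma 1.**

*(a) $\mathbb P(i\in\mathcal J)\le C\sqrt L\,q_i$, and $\mathbb E|\mathcal J|\le CN\sqrt L$.*

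*(b) $\mathbb E\|W-S\|^2=o(N)$.*

*(c) If $|\varphi(u,x)|\le C|x|^2$ and $\varphi$ is continuous $\rho$-almost everywhere, then*
$$\frac1N\sum_{i\in\mathcal J}\varphi(u_i,x_i)\to\int\varphi\,d\rho\quad\text{in }L^1 .$$

The proof is in Appendix A. Next, we check that intersection is exact in the limit.

**Lemma 2.** *The function $\psi$ in (2) extends to a Lipschitz function on $\mathbb R^k$ with $\psi(0)=0$, and $x_0=\psi(\bar x)$ for $\nu$-almost every $x$.*

*Proof.* At $x_j=f(y)$, the $j$-th function in (2) has derivative
$$\frac{f'(y/(1-\pi_j))}{(1-\pi_j)f'(y)}\in\Bigl(0,\frac1{1-\pi_j}\Bigr],$$
because $f'$ is decreasing. So $\psi$ is Lipschitz and has a Lipschitz extension.

By (C),
$$0\le\min_j\frac{X_j}{1-\pi_j}-X_0\le C\min\{A_1,A_k\}.$$
Since $A_j\le X_j/\pi_j$, Assumption (B2) and independence give $\mathbb P(\min\{A_1,A_k\}>t)=O(t^{-2})$. Hence, for each $\varepsilon>0$, the open set $\{y:|\min_jy_j/(1-\pi_j)-y_0|>\varepsilon\}$ has $\mu$-measure zero. Applying the increasing function $f$ finishes the proof. ∎

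### 2.4 Why is Mixing Important?

We first show that nonlinearity is of little use whenever individual contexts contribute little to the embedding. The result is not asymptotic, and it uses only the independence of the centered, square-integrable rows $w_i$.

**Theorem 3.** *Let $\Gamma$ be any deterministic matrix, with columns $g_1,\dots,g_n$, and suppose that $\operatorname{Cov}(\mathbf v^0)\preceq\kappa I$. Put $\chi(s):=\min\{s^2,s^4\}$. Then*
$$\mathcal R^{\rm lin}_n-\mathcal R^{\rm opt}_n\le\frac{128(\kappa+\sigma^2)}d\sum_{i=1}^n\mathbb E\,\chi\Bigl(\frac{|g_i||w_i|}\sigma\Bigr).$$
*The best linear operator has operator norm at most $\sqrt\kappa/\sigma$.*

*Proof.* By rescaling $\Gamma$, we may assume $\sigma=1$. Stack the inputs into one vector $y=\sum_i\zeta_i+z\in\mathbb R^{kd}$, where $\zeta_i:=\bar w_i\otimes g_i$ and $z$ is standard Gaussian. Let $\Lambda$ be the best linear operator. Its residual is
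$$e:=\mathbf v^0-\Lambda y=\sum_ie_i-\Lambda z,\qquad e_i:=w_{i0}g_i-\Lambda\zeta_i .$$
The normal equation $\mathbb E[ey^\top]=0$ gives
$$\sum_i\mathbb E[e_i\zeta_i^\top]=\Lambda,\qquad\sum_i\mathbb E[e_ie_i^\top]+\Lambda\Lambda^\top=\operatorname{Cov}(e)\preceq\kappa I. \tag{4}$$
This proves the norm bound. By Pythagoras' Theorem, $d(\mathcal R^{\rm lin}_n-\mathcal R^{\rm opt}_n)=\mathbb E\bigl|\mathbb E[e\mid y]\bigr|^2$. We construct a small random vector with the same conditional expectation as $e$.

Let primes refer to an independent copy of $W$, and let $\mathbb E'$ integrate over that copy. Put
$$\Delta_i:=\zeta_i'-\zeta_i,\qquad\mathcal A_i:=\{|\Delta_i|\le1\},\qquad D_i:=\exp\bigl(\langle\Delta_i,z\rangle-|\Delta_i|^2/2\bigr).$$
For bounded measurable $\varphi$, exchanging $w_i$ with $w_i'$ and then shifting $z$ yields
$$\mathbb E[e_i1_{\mathcal A_i}\varphi(y)]=\mathbb E[e_i'1_{\mathcal A_i}\varphi(y+\Delta_i)]=\mathbb E[e_i'1_{\mathcal A_i}D_i\,\varphi(y)].$$
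Also, (4) and $\mathbb E'[e_i']=0$ imply $\Lambda z=\sum_i\mathbb E'[e_i'(1+\langle\Delta_i,z\rangle)]$. Therefore $\mathbb E[e\mid y]=\mathbb E[\Omega_1+\Omega_2\mid y]$, where
$$\Omega_1:=\sum_i\mathbb E'[e_i'\tau_i],\qquad\Omega_2:=\sum_i\mathbb E'[(e_i-e_i')1_{\mathcal A_i^c}],$$
$$\tau_i:=(D_i-1-\langle\Delta_i,z\rangle)1_{\mathcal A_i}-\langle\Delta_i,z\rangle1_{\mathcal A_i^c}.$$

Put $s_i:=|g_i||w_i-w_i'|\ge|\Delta_i|$. Testing $\Omega_1$ against unit vectors and using (4) with the Cauchy–Schwarz Inequality, we get $|\Omega_1|^2\le\kappa\sum_i\mathbb E'[\tau_i^2]$. On $\mathcal A_i$, the mean of $\tau_i^2$ over $z$ is $e^{|\Delta_i|^2}-1-|\Delta_i|^2\le|\Delta_i|^4$. Off $\mathcal A_i$, it is $|\Delta_i|^2$. Thus
$$\mathbb E|\Omega_1|^2\le\kappa\sum_i\mathbb E\chi(s_i).$$
The summands of $\Omega_2$ are independent, and they are centered by antisymmetry. Moreover, $|e_i-e_i'|^2\le(1+\kappa)s_i^2$, and $s_i^2=\chi(s_i)$ off $\mathcal A_i$. Thus
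$$\mathbb E|\Omega_2|^2\le(1+\kappa)\sum_i\mathbb E\chi(s_i).$$
Finally, $\chi(s+t)\le16(\chi(s)+\chi(t))$ gives $\mathbb E\chi(s_i)\le32\,\mathbb E\chi(|g_i||w_i|)$. The theorem follows from Jensen's Inequality and $|\Omega_1+\Omega_2|^2\le2|\Omega_1|^2+2|\Omega_2|^2$. ∎

For SVD, the leverages $\ell_i:=|g_i|^2$ lie in $[0,1]$ and sum to $d$. The next lemma, proven in Appendix A, says that the top singular vectors are spread thinly over the frequent contexts.

**Lemma 3.** *In the setting of Theorem 2, the following limits hold in probability.*

*(a) $d^{-1}\sum_{i>\varepsilon m}\ell_i\to0$ for every $\varepsilon>0$.*

*(b) $\max_{i\le m}\ell_i\to0$.*

*Proof of Theorem 2.* When $\lambda=0$, the row $w_i$ is the centered version of $\ln(X^{(i)}+i/m)$. Let $w_i^\circ$ be the centered version of $\ln X^{(i)}$, and put $\Sigma^\circ:=\operatorname{Cov}(\ln X)$. By (C), we have $\mathbb E[X_j^{-2}]<\infty$ for all $j$; together with (B2), this shows that $\ln X$ has moments of all orders. For $t\ge0$,
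$$|\ln(y+t)-\ln(y'+t)|\le|\ln y-\ln y'|,\qquad0\le\ln(y+t)-\ln y\le t/y.$$
Consequently,
$$|w_i|\le|\ln X^{(i)}|+\mathbb E|\ln X|,\qquad\mathbb E|w_i-w_i^\circ|^2\le C\min\{1,(i/m)^2\}. \tag{5}$$

Condition on $\Gamma$. Its rows are orthonormal, so Theorem 3 applies with a constant $\kappa$. Using $\chi(s)\le s^4$, we bound the gain of nonlinear over linear operators by
$$\frac Cd\sum_i\ell_i^2\le C\max_{i\le m}\ell_i+\frac Cd\sum_{i>m}\ell_i .$$
This is bounded, and tends to $0$ in probability by Lemma 3. Hence $\mathcal R_n^{\rm lin}-\mathcal R_n^{\rm opt}\to0$.

Next, (5) and Lemma 3(a) give
$$\frac1d\,\mathbb E\|\Gamma(W-W^\circ)\|^2=\frac1d\sum_i\mathbb E[\ell_i]\,\mathbb E|w_i-w_i^\circ|^2\to0.$$
So replacing $W$ by $W^\circ$ changes the error of a linear operator of bounded norm by $o(1)$. By Theorem 3, this covers the best linear operator. Given $\Gamma$, the array $\Gamma W^\circ$ has covariance $\Sigma^\circ\otimes I_d$. For this covariance, the best linear operator is the weighted sum with weights $a(\Sigma^\circ)$, and its error is $r(\Sigma^\circ)$. Hence both $\mathcal R_n^{\rm lin}$ and $\mathcal R_n^{\rm add}$ tend to $r(\Sigma^\circ)$. ∎

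### 2.5 The Information in an Embedding

In this section, $\Gamma=G/\sqrt N$ and $d/d^*\to\delta\in(0,\infty)$. For a nonnegative diagonal matrix $M$ of order $k+1$, put
$$Y_M:=\Gamma WM+Z.$$
Observing $Y$ is equivalent to observing $Y_{M_0}$, where $M_0:=\operatorname{diag}(0,\sigma^{-1},\dots,\sigma^{-1})$.

**Definition 4.** A *rule* is a measurable function $h(u,x)$ with values in $[0,1]$. It describes which contexts are identified, according to their rarity $u$ and their entries $x$. A *threshold rule* has the form $h=1\{u<x^\top Px\}$ with $P\succeq0$. We define
$$\operatorname{cost}(h):=\int uh\,d\rho,\qquad\Sigma(h):=\int(1-h)\,xx^\top d\rho,$$
$$\Phi(h;M):=\frac{\operatorname{cost}(h)}\delta+\frac12\ln\det\bigl(I+M\Sigma(h)M\bigr),\qquad\Phi^*(M):=\inf_h\Phi(h;M).$$

We use the following identity for positive definite $K$, in which the unique minimizer is $Q=K^{-1}$:
$$\ln\det K=\min_{Q\succ0}\{\operatorname{tr}(QK-I)-\ln\det Q\}. \tag{6}$$

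**Lemma 4.**

*(a) The infimum $\Phi^*(M)$ is attained. Every minimizer equals a threshold rule almost everywhere, and*
$$\Phi^*(M)=\min_{0\prec Q\preceq I}\Bigl\{\int\min\Bigl\{\frac u\delta,\frac{x^\top MQMx}2\Bigr\}d\rho+\frac{\operatorname{tr}(Q-I)-\ln\det Q}2\Bigr\}. \tag{7}$$

*(b) For $\delta$ outside a countable set, $\Phi(\cdot\,;M_0)$ and $\Psi_\delta$ have unique minimizers $h_\delta$ and $Q_\delta$. They satisfy $\Sigma(h_\delta)=\Sigma_\delta$ and $Q_\delta=(\sigma^2I+\bar\Sigma_\delta)^{-1}$.*

*(c) For such $\delta$, if $h_M$ minimizes $\Phi(\cdot\,;M)$ and $M\to M_0$, then $\Sigma(h_M)\to\Sigma_\delta$.*

The proof is in Appendix A. We can now calculate the conditional mutual information.

**Lemma 5.** *For every $M$, we have $d^{-1}\mathrm I(W;Y_M\mid G)\to\Phi^*(M)$.*

*Proof.* We proceed in three steps.

*First step: the upper bound.* Given a threshold rule $h$, let
$$\mathcal J_h:=\{i\in\mathcal J:\ h(u_i,x_i)=1,\ |x_i|\le L\}.$$
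Let $B$ be the matrix whose $i$-th row is $x_i$ rounded to the grid $L^{-1}\mathbb Z^{k+1}$ if $i\in\mathcal J_h$, and zero otherwise. It is a function of $W$. By Lemma 1(a)(c), the rounding and the cutoff at $L$ have total mean squared effect $o(N)$. Thus Lemma 1(b)(c) gives
$$N^{-1}\,\mathbb E[(W-B)^\top(W-B)]\to\Sigma(h). \tag{8}$$

Consider a reference law $P_{\rm ref}$ with independent rows. Rows $i\le m$ are zero. A row $i>m$ is nonzero with probability $q_i/2$, and is then uniform on the $L^{O(1)}$ possible values. By Lemma 1(a)(c),
$$-\ln P_{\rm ref}(B)\le\sum_{i\in\mathcal J}\bigl(Lu_ih(u_i,x_i)+C\ln L\bigr)+\sum_{i>m}q_i=d\Bigl(\frac{\operatorname{cost}(h)}\delta+o(1)\Bigr),$$
where $o(1)$ holds in $L^1$. Lemma 1(c) applies here because $uh\le C|x|^2$. There are two consequences. The entropy of $B$ satisfies
$$\mathrm H(B)\le d\bigl(\operatorname{cost}(h)/\delta+o(1)\bigr). \tag{9}$$
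Also, if $C_0:=\operatorname{cost}(h)/\delta+1$, then the deterministic set $\mathcal C:=\{b:P_{\rm ref}(b)\ge e^{-C_0d}\}$ satisfies
$$|\mathcal C|\le e^{C_0d},\qquad\mathbb P(B\in\mathcal C)\to1. \tag{10}$$

Given $B$ and $G$, one can subtract $\Gamma BM$ from $Y_M$. The Gaussian law maximizes entropy for given second moments, so (8) implies, for every $M$,
$$\mathrm I(W;Y_M\mid G)-\mathrm H(B)\le\mathrm I(W;Y_M\mid G,B)\le\frac d2\ln\det\bigl(I+M\Sigma(h)M\bigr)+o(d). \tag{11}$$
Taking $h$ to be a minimizer proves the upper bound.

*Second step: the lower bound for the sparse matrix $S$.* Write $\Theta:=SM/\sqrt N$, with rows $\theta_i$, and $Y^S:=G\Theta+Z$. The density of $Y^S$ given $G$ is
$$p(y\mid G)=\mathbb E'[\phi_I(y-G\Theta')].$$
Here $\phi_K$ is the density of a matrix with $d$ independent $\mathcal N(0,K)$ rows, and primes again refer to an independent copy of $W$.

Let $\mathcal F$ be generated by $W$, $Z$ and the columns $G_i$ with $i\in\mathcal J$. Then $Y^S$ is $\mathcal F$-measurable. Integrating out the other columns, we obtain
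$$\mathbb E[p(Y^S\mid G)\mid\mathcal F]=\mathbb E'[\phi_K(U)],$$
where
$$U:=Z+\sum_{i\in\mathcal J}G_i(\theta_i-\theta_i')^\top,\qquad K:=I+\sum_{i\notin\mathcal J}\theta_i'\theta_i'^\top .$$
Whatever $K$ is, (6) shows that $\phi_K(U)\le\det(2\pi e\,U^\top U/d)^{-d/2}$.

A $d\times l$ standard Gaussian matrix has least singular value at least $\sqrt d-\sqrt l-t$, with probability at least $1-2e^{-t^2/2}$ (Vershynin 2012, Corollary 5.35). By Lemma 1(a), the matrix $[Z,(G_i)_{i\in\mathcal J}]$ has $o_{\mathbb P}(d)$ columns. Fix $\varepsilon\in(0,1)$. On an $\mathcal F$-measurable event of probability tending to 1, we therefore have, simultaneously for all values of the copy,
$$\frac{U^\top U}d\succeq(1-\varepsilon)\Bigl(I+\sum_{i\in\mathcal J\setminus\mathcal J'}\theta_i\theta_i^\top\Bigr).$$
For each $J\subset\mathcal J$, Lemma 1(a) and independence give
$$\mathbb P'(\mathcal J\cap\mathcal J'=J)\le\prod_{i\in J}C\sqrt L\,e^{-Lu_i}.$$
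Summing over the $2^{|\mathcal J|}$ choices of $J$, we find on this event that
$$\mathbb E[p(Y^S\mid G)\mid\mathcal F]\le\bigl(2\pi e(1-\varepsilon)\bigr)^{-d(k+1)/2}\,(C\sqrt L)^{|\mathcal J|}\,e^{-d\Phi_n}, \tag{12}$$
where
$$\Phi_n:=\min_{J\subset\mathcal J}\Bigl\{\frac Ld\sum_{i\in J}u_i+\frac12\ln\det\Bigl(I+\sum_{i\in\mathcal J\setminus J}\theta_i\theta_i^\top\Bigr)\Bigr\}.$$
The middle factor in (12) is $e^{o_{\mathbb P}(d)}$, since $N\sqrt L\ln L=o(d)$.

Insert (6) into $\Phi_n$ and minimize over $J$ first. The result is the right side of (7), with the integral replaced by
$$\frac1N\sum_{i\in\mathcal J}\min\Bigl\{\frac{u_id^*}d,\frac{x_i^\top MQMx_i}2\Bigr\}.$$
By Lemma 1(c), this sum converges to the integral for each $Q$, and its Lipschitz constant in $Q$ is bounded in probability. The convergence is thus uniform on $0\preceq Q\preceq I$, and $\Phi_n\to\Phi^*(M)$ in probability.

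By (12) and Markov's Inequality,
$$-\frac1d\ln p(Y^S\mid G)\ge\frac{k+1}2\ln\bigl(2\pi e(1-\varepsilon)\bigr)+\Phi^*(M)-o_{\mathbb P}(1).$$
The left side is always nonnegative, so the lower bound passes to expectations. Subtracting the entropy of $Z$ and letting $\varepsilon\to0$, we get
$$\liminf d^{-1}\mathrm I(W;Y^S\mid G)\ge\Phi^*(M).$$

*Third step: from $S$ to $W$.* Let $Z'$ be an independent copy of $Z$, and fix $\tau>0$. The matrices $Y_M$ and $\Gamma(S-W)M+\tau Z'$ are independent given $(W,G)$, and their sum is $\Gamma SM+Z+\tau Z'$. By data processing and the Gaussian entropy bound,
$$\mathrm I(W;\Gamma SM+Z+\tau Z'\mid G)\le\mathrm I(W;Y_M\mid G)+\frac{d\,\mathbb E\|(S-W)M\|^2}{2N\tau^2}.$$
The last term is $o(d)$ by Lemma 1(b). By the second step, the left side divided by $d$ has lower limit at least
$$\Phi^*\bigl(M/\sqrt{1+\tau^2}\bigr)\ge\Phi^*(M)-\frac{k+1}2\ln(1+\tau^2).$$
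Letting $\tau\to0$ completes the proof. ∎

### 2.6 Proof of Theorem 1 and an Intuitive Explanation

We use the I-MMSE identity (Guo et al. 2005). For a square-integrable random vector $v$ and an independent standard Gaussian vector $z$, it states that
$$\mathrm I(v;\sqrt\gamma\,v+z)=\frac12\int_0^\gamma\mathbb E\bigl|v-\mathbb E[v\mid\sqrt t\,v+z]\bigr|^2dt,$$
and the integrand is nonincreasing in $t$. Conditional versions follow by averaging.

*Proof of Theorem 1.* For every $d$, we have $\mathcal R_n^{\rm add}=r(\mathbb E[W^\top W]/N)$, which tends to $r(\Sigma_0)$ by Lemma 1. The limit is positive because $\int x_0^2\,d\nu>0$ and $\sigma>0$.

We now prove (b), for $\delta$ as in Lemma 4(b).

*First step: no operator does better than (3).* Let $M_t:=\operatorname{diag}(\sqrt t,\sigma^{-1},\dots,\sigma^{-1})$. By the chain rule and the I-MMSE identity,
$$\mathrm I(W;Y_{M_t}\mid G)-\mathrm I(W;Y_{M_0}\mid G)\le\frac{td}2\,\mathcal R^{\rm opt}_n .$$
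On the other hand, taking a Schur complement gives
$$\Phi(h;M_t)=\Phi(h;M_0)+\tfrac12\ln\bigl(1+t\,r(\Sigma(h))\bigr).$$
Apply this to a minimizer $h_t$ of $\Phi(\cdot\,;M_t)$. By Lemma 5,
$$\liminf\mathcal R^{\rm opt}_n\ge\frac2t\bigl(\Phi^*(M_t)-\Phi^*(M_0)\bigr)\ge\frac1t\ln\bigl(1+t\,r(\Sigma(h_t))\bigr).$$
As $t\to0$, the right side tends to $r(\Sigma_\delta)$ by Lemma 4(c).

*Second step: knowing the selected contexts does not help to estimate $\bar V$.* Let $B$ and $\mathcal C$ be constructed from $h_\delta$ as in Lemma 5. Put $\gamma_0:=\sigma^{-2}$ and $M^\gamma:=\operatorname{diag}(0,\sqrt\gamma,\dots,\sqrt\gamma)$, and define
$$\alpha(\gamma):=\Phi^*(M^\gamma)-\operatorname{cost}(h_\delta)/\delta,\qquad\beta(\gamma):=\tfrac12\ln\det(I+\gamma\bar\Sigma_\delta).$$
Then $\alpha\le\beta$, with equality at $\gamma_0$. If $h^\gamma$ minimizes $\Phi(\cdot\,;M^\gamma)$, Lemma 4(c) gives
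$$\alpha(\gamma)-\alpha(\gamma_0)\ge\Phi(h^\gamma;M^\gamma)-\Phi(h^\gamma;M_0)=\beta'(\gamma_0)(\gamma-\gamma_0)+o(|\gamma-\gamma_0|).$$
Hence $\alpha$ is differentiable at $\gamma_0$, with $\alpha'(\gamma_0)=\beta'(\gamma_0)$.

By Lemma 5, (9) and (11), both functions
$$d^{-1}\mathrm I(W;Y_{M^\gamma}\mid G)-\operatorname{cost}(h_\delta)/\delta\qquad\text{and}\qquad d^{-1}\mathrm I(W;Y_{M^\gamma}\mid G,B)$$
lie between $\alpha(\gamma)-o(1)$ and $\beta(\gamma)+o(1)$. For each of them, half the corresponding least error at $\gamma_0$ lies between the right and left difference quotients, by the I-MMSE identity. Letting $n\to\infty$ and then $\gamma\to\gamma_0$, we conclude that
$$\frac1d\,\mathbb E\|\bar V-\mathbb E[\bar V\mid Y,G]\|^2\qquad\text{and}\qquad\frac1d\,\mathbb E\|\bar V-\mathbb E[\bar V\mid Y,G,B]\|^2$$
both tend to $2\beta'(\gamma_0)=\sigma^2\operatorname{tr}(\bar\Sigma_\delta Q_\delta)$.

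*Third step: the selected contexts can be recovered.* Put $\tilde V:=Y-\sigma^2(Y-\Gamma\bar B)Q_\delta$. Since $Q_\delta=(\sigma^2I+\bar\Sigma_\delta)^{-1}$,
$$\tilde V-\bar V=\sigma\bar Z\bar\Sigma_\delta Q_\delta-\sigma^2\Gamma(\bar W-\bar B)Q_\delta .$$
By (8), $d^{-1}\mathbb E\|\tilde V-\bar V\|^2$ also tends to $\sigma^2\operatorname{tr}(\bar\Sigma_\delta Q_\delta)$. By Pythagoras' Theorem, both $\tilde V$ and $\mathbb E[\bar V\mid Y,G]$ are then within mean squared distance $o(d)$ of $\mathbb E[\bar V\mid Y,G,B]$. Solving the definition of $\tilde V$ for $\Gamma\bar B$, we see that the observable matrix
$$\hat U:=Y-\sigma^{-2}\bigl(Y-\mathbb E[\bar V\mid Y,G]\bigr)Q_\delta^{-1}$$
satisfies $\mathbb E\|\hat U-\Gamma\bar B\|^2=o(d)$.

Choose $\hat B\in\{\bar b:b\in\mathcal C\}$ to minimize $\|\Gamma\hat B-\hat U\|$. By (10),
$$\|\Gamma(\hat B-\bar B)\|^2=o_{\mathbb P}(d). \tag{13}$$
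For a fixed nonzero matrix $\Delta$ with at most $k$ columns, $\|G\Delta\|^2/\|\Delta\|^2$ is a convex combination of at most $k$ chi-squared variables with $d$ degrees of freedom. By Chernoff's bound, for $K>1$ it lies in $[d/K,Kd]$ except with probability $2k(e/K)^{d/2}$. Take $K$ to be a large constant. By (10) and a union bound, with probability tending to 1 these bounds hold for all nonzero differences $\bar b-\bar b'$ and $\psi(\bar b)-\psi(\bar b')$ with $b,b'\in\mathcal C$. Here $\psi$ acts row by row. Therefore (13) and the Lipschitz property of $\psi$ give
$$\|\hat B-\bar B\|^2=o_{\mathbb P}(N),\qquad\|\Gamma(\psi(\hat B)-\psi(\bar B))\|^2=o_{\mathbb P}(d). \tag{14}$$

*Fourth step: an optimal operator.* Define
$$\operatorname{COMP}(Y):=\Gamma\psi(\hat B)+(Y-\Gamma\hat B)\,a(\Sigma_\delta). \tag{15}$$
Let $\mathbf b^0$ be column $0$ of $B$. Lemma 2 and Lemma 1(c), applied to $(x_0-\psi(\bar x))^2$, show that $\mathbb E\|\mathbf b^0-\psi(\bar B)\|^2=o(N)$. As $G$ is independent of $B$, this gives $\mathbb E\|\Gamma(\mathbf b^0-\psi(\bar B))\|^2=o(d)$. Together with (13) and (14), it follows that (15) is within squared distance $o_{\mathbb P}(d)$ of
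$$\mathbf o:=\Gamma\mathbf b^0+(Y-\Gamma\bar B)\,a(\Sigma_\delta).$$
By (8), $d^{-1}\mathbb E\|\mathbf v^0-\mathbf o\|^2\to r(\Sigma_\delta)$.

To control exceptional events, we follow (15) by the projection $\Pi$ onto the ball of radius $K'\sqrt d$, where $K'^2>\int x_0^2\,d\nu$. Then
$$\|\Pi\operatorname{COMP}(Y)-\mathbf v^0\|\le\|\Pi\operatorname{COMP}(Y)-\Pi\mathbf o\|+\|\mathbf o-\mathbf v^0\|+\|\Pi\mathbf v^0-\mathbf v^0\| .$$
The first term has mean square $o(d)$ by bounded convergence. So does the third, because $\|\mathbf v^0\|^2/d\to\int x_0^2\,d\nu$ in $L^1$ by Lemma 1. This proves (b).

*Last step: the extreme regimes.* By symmetry of the rows of $G$, $\mathcal R_n^{\rm opt}$ is the least error in estimating the first coordinate of $\mathbf v^0$ from all $d$ rows of $(Y,G)$. It is therefore nonincreasing in $d$. By Lemma 4(b),
$$(\sigma^2I+\bar\Sigma_0)^{-1}\preceq Q_\delta\preceq\sigma^{-2}I. \tag{16}$$
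By Lemma 2, $\bar x\ne0$ for $\nu$-almost every $x$. Dominated convergence now gives $\Sigma_\delta\to\Sigma_0$ as $\delta\to0$, and $\Sigma_\delta\to0$ as $\delta\to\infty$. Parts (a) and (c) follow from (b), monotonicity, and $\mathcal R_n^{\rm opt}\le\mathcal R_n^{\rm add}$. ∎

The operator (15) has a simple reading. Identifying a context of rarity $u$ costs $Lu$ nats, and the embeddings supply about $L\delta\,\bar x^\top Q_\delta\bar x/2$ nats of evidence for it. The context is identified when the evidence exceeds the cost. The contexts that remain unidentified form a background of covariance $\bar\Sigma_\delta$, which in turn determines $Q_\delta$. The optimal operator intersects the identified contexts and takes a weighted sum of the background. In low dimension, almost everything is background.

## 3 Applications

### 3.1 Trained Composition Models

The theorems also describe what a good operator must compute.

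**Corollary 1.** *Take the setting of Theorem 1(a) with $\Sigma:=\Sigma_0$, or that of Theorem 2 with $\Sigma:=\operatorname{Cov}(\ln X)$.*

*(a) Any sequence of operators with bounded error has error*
$$r(\Sigma)+\frac1d\,\mathbb E\|\operatorname{COMP}(Y)-Ya(\Sigma)\|^2+o(1).$$

*(b) Suppose that operators receive the noiseless input $\bar V$, and have Lipschitz constants bounded independently of $n$. Then their errors have lower limit at least $r_0:=\min_a(1,-a)^\top\Sigma(1,-a)$, and a weighted sum attains $r_0$ in the limit.*

*Proof.* The error of an operator is $\mathcal R_n^{\rm opt}$ plus its mean squared distance, per coordinate, from $\mathbb E[\mathbf v^0\mid Y,\Gamma]$. For $Ya(\Sigma)$, this distance tends to $0$. The Triangle Inequality gives (a).

For (b), adding noise to the input of a $K$-Lipschitz operator changes the square root of its error by at most $K\sigma\sqrt k$. The square root of the noiseless error thus has lower limit at least $\sqrt{r(\Sigma)}-K\sigma\sqrt k\ge\sqrt{r_0}-K\sigma\sqrt k$. Let $\sigma\to0$. Finally, the error of $\bar Va$ tends to $(1,-a)^\top\Sigma(1,-a)$ in both settings. ∎

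Part (a) applies to tensor models and to neural networks of any size, however they are trained. Every departure from weighted addition is added in full to the error.

### 3.2 The Choice of Weights

Suppose that $X_0,A_1,\dots,A_k$ are independent, each with tail probability asymptotic to $\xi/y$. Two of them exceed $y$ together with probability $O(y^{-2})$, so $\mu$ is carried by $k+1$ rays, one for each variable. With $\omega:=\xi\int_0^\infty f(y)^2y^{-2}dy$, we obtain
$$r(\Sigma_0)=\min_a\Bigl\{\xi\int_0^\infty\Bigl(f(y)-\sum_ja_jf((1-\pi_j)y)\Bigr)^2\frac{dy}{y^2}+\sum_j(\omega\pi_j+\sigma^2)a_j^2\Bigr\}.$$
This stays positive as $\sigma\to0$, so the error of addition is not an effect of the noise.

For example, let $k=2$, $\pi_1=\pi_2=1/2$, $\xi=1$ and $\lambda=-1$. Then $f(y)=y/(1+y)$ and $\omega=1$, and
$$a_1=a_2=\frac{2\ln2}{3+2\sigma^2},\qquad r(\Sigma_0)=1-\frac{4\ln^22}{3+2\sigma^2}.$$
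For small $\sigma$, the best weights are about $0.46$. When $d\ll d^*$, even the best operator misses about 36% of the squared norm of the phrase vector. When $d\gg d^*$, the best operator misses a vanishing fraction.

### 3.3 Dimension Reduction

There are two ways to make room for nonlinear composition.

The first is to raise the dimension. By (16), the weight in (3) vanishes for $|\bar x|\ge C\delta^{-1/2}$, and is at least $1/2$ for $|\bar x|\le c\delta^{-1/2}$. By Lemma 2 and the homogeneity of $\mu$, the $\nu$-integrals of $x_0^2$ and $|x|^2$ over $\{|\bar x|\le\varepsilon\}$ are both of order $\varepsilon$. Hence $r(\Sigma_\delta)$ is of order $\delta^{-1/2}$ as $\delta\to\infty$.

The second is to keep contexts apart. Let $d=1$, and let $\Gamma$ select the last context, scaled by $q_n^{-1/2}$. The proof of Lemma 1 shows that $|\mathbb Ex_n|^2=o(q_n)$, and that $q_n^{-1}\mathbb E\varphi(x_n)\to\int\varphi\,d\nu$ for continuous $\varphi$ bounded by $C|x|^2$. So again $\mathcal R_n^{\rm add}\to r(\Sigma_0)$. However, $Y$ now reveals $\hat x=\bar x_n+\sigma\sqrt{q_n}\,z$, with $z$ standard Gaussian. Estimating $x_{n0}$ by $\psi(\hat x)1_{\{|\hat x|>\varepsilon\}}$ gives error at most
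$$\frac C{q_n}\,\mathbb E\Bigl[(x_{n0}-\psi(\bar x_n))^2+\sigma^2q_n|z|^21_{\{|\hat x|>\varepsilon\}}+|\bar x_n|^21_{\{|\hat x|\le\varepsilon\}}\Bigr]\le C\varepsilon+o(1).$$
Thus $\mathcal R_n^{\rm opt}\to0$. Low dimension alone does not make addition optimal, and a mixing condition such as the one in Theorem 3 is needed.

## 4 Related Work

The definition of bias, the Zipfian model, the family of functions $F$ and the decomposition (1) are due to Tian et al. (2017). Other theories derive additive identities from latent variable models or from assumptions on paraphrases (Arora et al. 2016; Gittens et al. 2017; Allen and Hospedales 2019; Naito et al. 2021). Paperno and Baroni (2016) calculate how the PMI of a phrase differs from the sum over its words, and Frandsen and Ge (2019) derive a tensor correction to addition. These works analyze particular operators. We know of no earlier determination of the least bias over all operators as a function of the embedding dimension.

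Entrywise minima have been used for composition before, for example by Weir et al. (2016). Random projections of context counts underlie Random Indexing (Kanerva et al. 2000). Arora et al. (2018) use compressed sensing to recover a bag of words from a sum of embeddings, whereas the objects recovered here are the contexts inside each word vector.

Low-dimensional projections are known to have nearly linear regressions (Hall and Li 1993). Steinberger and Leeb (2018) prove this for most projections of dimension $o(\ln n)$, without noise or independence. Reeves (2017) gives conditional central limit theorems for Gaussian projections. Theorem 3 belongs to this line of work. It assumes independence and noise, and in return holds for each matrix and every dimension. Its proof uses the resampling device of Stein's method.

The closest precedents of Lemma 5 concern sparse regression. Reeves et al. (2019) found an all-or-nothing transition for binary signals. Luneau et al. (2020) obtained a threshold formula for the mutual information of identically distributed scalar signals with finitely many values. Their formula, in the linear case, is the scalar counterpart of $\Phi^*$. The use of a weak side observation to pass from information to error is standard in that literature. Composition requires vector-valued entries with Zipfian probabilities and an infinite limit measure, and it asks for a response that is never observed. Our proof of Lemma 5 is direct, by conditioning on the columns of the prominent contexts. The submodularity used in Lemma 4 is familiar from multiple-access channels (Tse and Hanly 1998).

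## 5 Conclusion

We have compared additive composition with all other composition operators. In the Zipfian model, a phrase is an intersection of its words. Random projection to low dimension makes this structure inaccessible, and weighted addition becomes optimal. Addition is likewise optimal after SVD of PMI vectors. For random projection, we have calculated the transition from addition to intersection.

These are theorems about an idealized model, and we have not tested them on a corpus. The limit in Theorem 1 is governed by $\ln\ln n$, so its constants should not be read as predictions for a real lexicon. The operator (15) involves an exhaustive search. The proportions $\pi_j$ are fixed, and the best weights depend on them. Finally, contexts are assumed to be independent, which leaves no latent topics for SVD to find. It would be interesting to know how much nonlinear composition can gain from such topics, and at which dimension an efficient algorithm can begin to beat addition.

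## Appendix A: Proof of Lemmas

*Proof of Lemma 1.* Assumption (B2) implies that $\mathbb P(|X|>t)\le C/t$ for all $t>0$, and that $\mu(tE)=\mu(E)/t$. Also, $\sum_{i>m}q_i=N+O(1)$. This proves (a).

Fix $\lambda'$ with $\max\{\lambda,0\}<\lambda'<1/2$. We have $f(y)\le y$ and $f(y)\le Cy^{\lambda'}$, hence also $f(y)\le Cy^{3/4}$. Integrating the tail bound gives
$$\mathbb E\bigl[|f(qX)|^2;\,q|X|\le\varepsilon\bigr]\le Cq\varepsilon,\qquad\mathbb E\bigl[|f(qX)|^2;\,q|X|>K\bigr]\le CqK^{2\lambda'-1}, \tag{17}$$
and $\mathbb E|f(qX)|\le Cq^{3/4}$. The bounds (17) also hold for $\mu$ in place of $q^{-1}$ times the law of $qX$, so $\Sigma_0$ is finite.

The rows $i>m$ therefore contribute at most
$$C\sum_{i>m}\bigl(q_iL^{-1/2}+q_i^{3/2}\bigr)=O(NL^{-1/2}+m)$$
to $\mathbb E\|W-S\|^2$. For $i\le m$, the concavity and monotonicity of $F$ give
$$\operatorname{Var}f(q_iX_j)=q_i^{2\lambda}\operatorname{Var}F(X_j+1/q_i)\le q_i^{2\lambda}\operatorname{Var}F(X_j),$$
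and $\sum_{i\le m}q_i^{2\lambda}=O(m)$. Since $m=o(N)$, we obtain (b).

For (c), note that $N^{-1}\sum_{i>m}q_i1_{\{u_i\le u\}}\to u$ for $u\in[0,1]$, and that $q_i\to0$ uniformly on $\{u_i\ge u\}$ for $u>0$. Together with (B2) and the tail bound, this shows that the measures
$$\frac1N\sum_{i>m}\operatorname{Law}(u_i,q_iX^{(i)}),$$
restricted to $\{\varepsilon<|y|\le K\}$, converge weakly to the restriction of $du\otimes\mu$. The boundary spheres are null by homogeneity. So the part of the normalized sum with $\varepsilon<q_i|X^{(i)}|\le K$ has the expected limiting mean. Its variance is $O(1/N)$ by independence. By (17), the remaining part has $L^1$ norm at most $C(\varepsilon+K^{2\lambda'-1})$. Let $\varepsilon\to0$ and $K\to\infty$. ∎

*Proof of Lemma 3(a).* Put
$$v(t):=\operatorname{Var}\ln(X_1+t)=\frac12\,\mathbb E\ln^2\frac{X_1+t}{X_1'+t}.$$
This function is positive and strictly decreasing on $[0,\infty)$. It is Lipschitz because $\mathbb E[X_1^{-2}]<\infty$. The entries of $T$ are independent and centered, and those in row $i$ have variance $v_i:=v(i/m)$. By (5), their moments of each order are uniformly bounded. With $\hat D:=TT^\top/n$ and $D:=\operatorname{diag}(v_i)$, we claim that
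$$\|\hat D-D\|_{\rm op}\to0\quad\text{in probability}. \tag{18}$$

Let $K:=(\ln n)^{1/10}$. For $i\le Km$, let $T'_{il}$ be the centered version of $T_{il}1_{\{|T_{il}|\le K\}}$. Let the other rows of $T'$ be zero, and put $T'':=T-T'$. By (5) and dominated convergence, $\max_{i,l}\mathbb E(T''_{il})^4\to0$.

An $n\times n$ matrix with independent centered entries, whose fourth moments are at most $b^4$, has expected operator norm at most $Cb\sqrt n$ (Latała 2005). So $\|T''\|_{\rm op}=o_{\mathbb P}(\sqrt n)$. Next, the sample covariance of $n$ independent, identically distributed vectors in dimension $l\le n$, with bounded sub-Gaussian norm, is within $O_{\mathbb P}(\sqrt{l/n})$ of its mean in operator norm (Vershynin 2012, Remark 5.40). Applied to the columns of $T'/K$, this shows that $T'T'^\top/n$ is within $O_{\mathbb P}(K^2\sqrt{Km/n})=o_{\mathbb P}(1)$ of its mean. That mean is $D+o(1)$, so (18) follows.

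Since $\Gamma^\top\Gamma$ projects onto the top eigenvectors of $\hat D$, and $d=o(m)$,
$$\sum_i\ell_iv_i\ge\operatorname{tr}(\Gamma^\top\Gamma\hat D)-o_{\mathbb P}(d)\ge\sum_{i\le d}\hat D_{ii}-o_{\mathbb P}(d)=d\,v(0)-o_{\mathbb P}(d).$$
The left side is at most $d\,v(0)-(v(0)-v(\varepsilon))\sum_{i>\varepsilon m}\ell_i$. This proves (a). ∎

*Proof of Lemma 3(b).* We show that many neighboring contexts have nearly equal leverages. As $d=o(m/\ln n)$, we can choose numbers $\eta$ and integers $J$ such that
$$(\ln n)^{-2}\le\eta=o(1/\ln n),\qquad d=o(J),\qquad J=o(\eta m).$$
For $z=E+\mathrm i\eta$ with $E\in\mathcal I:=[v(0)/2,2v(0)]$, put
$$R:=(\hat D-z)^{-1},\qquad s:=\frac zn\operatorname{tr}R.$$
We use the standard relations $\operatorname{Im}R_{ii}\ge\eta|R_{ii}|^2$ and $\int_{\mathbb R}\operatorname{Im}R_{ii}\,dE=\pi$.

Let $T_i\in\mathbb R^n$ be row $i$ of $T$, and let $H_i:=(n^{-1}\sum_{l\ne i}T_lT_l^\top-z)^{-1}$. The Schur complement formula reads
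$$\frac1{R_{ii}}=-z-\frac zn\,T_i^\top H_iT_i .$$
The matrix $H_i$ is independent of $T_i$, and $\|H_i\|^2\le n/\eta^2$. By the rank-one perturbation bound, $|\operatorname{tr}H_i-\operatorname{tr}R|\le1/\eta$. For a fixed matrix $H$ and $p\ge2$, the moment inequality for quadratic forms (Bai and Silverstein 2010, Lemma B.26) gives
$$\mathbb E|T_i^\top HT_i-v_i\operatorname{tr}H|^p\le C_p\|H\|^p.$$
Take $p$ large, and apply a union bound over $i$ and over a grid of mesh $1/n$ in $\mathcal I$. With probability tending to 1, we obtain
$$\frac1{R_{ii}}=-z-v_is+\epsilon_i,\qquad|\epsilon_i|\le n^{-1/4},\qquad\text{for all $i$ and all }E\in\mathcal I. \tag{19}$$
The grid suffices because, by (18), each $\epsilon_i$ is $O(\eta^{-2})$-Lipschitz in $E$. From now on, we work on events of probability tending to 1 on which (19) holds and $\|\hat D-D\|_{\rm op}=o(1)$. The eigenvalues $\theta_1\ge\dots\ge\theta_n\ge0$ of $\hat D$ then satisfy $\theta_1,\theta_d\to v(0)$.

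First, we claim that
$$\eta\max_{i\le2m}\sup_{E\in\mathcal I}|R_{ii}|\to0. \tag{20}$$
Otherwise, along a subsequence, $|1/R_{ii}|=O(\eta)$ for some $i\le2m$ and some $E$. Since $v_i\ge v(2)>0$, Equation (19) gives $|s|=O(1)$ and $\operatorname{Im}s=O(\eta)$. For $i\le l\le i+\eta m$, we have $|v_l-v_i|=O(\eta)$, so $|1/R_{ll}|=O(\eta)$ and $\operatorname{Im}R_{ll}\ge c/\eta$. Summing over these $l$ yields $\operatorname{Im}\operatorname{tr}R\ge cm$. Each eigenvalue below $v(0)/4$ contributes only $O(\eta)$ to $\operatorname{Im}\operatorname{tr}R$. Hence
$$\operatorname{Im}s=\frac1n\sum_l\theta_l\operatorname{Im}\frac1{\theta_l-z}\ge\frac{v(0)}{4n}\operatorname{Im}\operatorname{tr}R-O(\eta)\ge\frac c{\ln n}-O(\eta).$$
This contradicts $\operatorname{Im}s=O(\eta)$, and proves (20).

Second, let $i\le m$ and $i\le l<i+J$. Then $|v_l-v_i|=o(\eta)$, and (19) gives $|sR_{ii}|\le C(1+|R_{ii}|)$. Therefore
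$$|R_{ii}-R_{ll}|=|R_{ll}R_{ii}|\,\bigl|(v_i-v_l)s+\epsilon_l-\epsilon_i\bigr|\le o(\eta)\,|R_{ll}|(1+|R_{ii}|).$$
Since $\int|R_{ii}|^2dE\le\pi/\eta$ for every index, the Cauchy–Schwarz Inequality yields
$$\int_{\mathcal I}|R_{ii}-R_{ll}|\,dE=o(1), \tag{21}$$
uniformly in $i$ and $l$.

Finally, let $\mu_i$ be the spectral measure of $\hat D$ at the $i$-th basis vector. Then $\mu_i((\theta_d,\infty))\le\ell_i\le\mu_i([\theta_d,\infty))$. The function $\pi^{-1}\operatorname{Im}R_{ii}$ is the density of $\mu_i$ convolved with a Cauchy law of scale $\eta$. For fixed $b>1$ and large $n$, it follows that
$$\Bigl|\ell_i-\frac1\pi\int_{\theta_d}^{2v(0)}\operatorname{Im}R_{ii}\,dE\Bigr|\le\mu_i([\theta_d-b\eta,\theta_d+b\eta])+\frac1b\le(1+b^2)\,\eta\,|R_{ii}(\theta_d+\mathrm i\eta)|+\frac1b .$$
By (20), and since $b$ is arbitrary, the left side tends to $0$ uniformly for $i\le2m$. With (21), this shows that $\ell_l\ge\ell_i-o(1)$ for $J$ indices $l$. The leverages sum to $d$, so $\max_{i\le m}\ell_i\le d/J+o(1)\to0$. ∎

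*Proof of Lemma 4.* The set of rules is sequentially compact in the weak-$*$ topology of $L^\infty(\rho)$. The map $h\mapsto\Sigma(h)$ is continuous, because $|x|^2$ is integrable. The cost is lower semicontinuous, being the supremum of its restrictions to $\{|x|>\varepsilon\}$. Hence a minimizer exists.

By (6), $\Phi(h;M)$ is the minimum over $0\prec Q\preceq I$ of
$$\int\Bigl(h\,\frac u\delta+(1-h)\,\frac{x^\top MQMx}2\Bigr)d\rho+\frac{\operatorname{tr}(Q-I)-\ln\det Q}2 .$$
For fixed $Q$, the best rule is $1\{u<\delta\,x^\top MQMx/2\}$. It is unique almost everywhere, since $u$ has a continuous distribution. This proves (a).

For (b), regard $\Phi^*(M_0)$ as a function of $1/\delta$. It is finite and concave, hence differentiable outside a countable set. The cost of any minimizer is a supergradient, so at a point of differentiability all minimizers have the same cost.

For $K\succ0$ and $P_1,P_2\succeq0$, we have
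$$\ln\det(K+P_1+P_2)+\ln\det K\le\ln\det(K+P_1)+\ln\det(K+P_2),$$
because $\ln\det(K+P_1)-\ln\det K=\int_0^1\operatorname{tr}\bigl(P_1(K+tP_1)^{-1}\bigr)dt$ is decreasing in $K$. For two minimizers $h_1,h_2$, this implies
$$\Phi(h_1\wedge h_2;M_0)+\Phi(h_1\vee h_2;M_0)\le\Phi(h_1;M_0)+\Phi(h_2;M_0).$$
So $h_1\wedge h_2$ and $h_1\vee h_2$ are minimizers too. Their costs are equal and $u>0$, hence $h_1=h_2$ almost everywhere.

Now apply (6) to $\sigma^2I+\bar\Sigma(h)$. Up to an additive constant, $2\Phi(h;M_0)$ is the minimum over $k\times k$ matrices $Q\succ0$ of
$$\int\Bigl(h\,\frac{2u}\delta+(1-h)\,\bar x^\top Q\bar x\Bigr)d\rho+\sigma^2\operatorname{tr}Q-\ln\det Q .$$
The minimum of the same expression over $h$ is $\Psi_\delta(Q)$. A joint minimizer must satisfy $h=h_\delta=1\{u<\delta\,\bar x^\top Q\bar x/2\}$ and $Q=(\sigma^2I+\bar\Sigma(h_\delta))^{-1}$. Thus $Q_\delta$ exists and is unique. Integrating over $u$ gives $\Sigma(h_\delta)=\Sigma_\delta$.

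For (c), we have $0\preceq\Sigma(h)\preceq\Sigma_0$, so the determinant term of $\Phi(h;M)$ is continuous in $M$, uniformly in $h$. Every weak-$*$ limit point of $h_M$ therefore minimizes $\Phi(\cdot\,;M_0)$, and equals $h_\delta$. The continuity of $\Sigma(\cdot)$ completes the proof. ∎
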